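\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lyp}{\mathcal{E}}
\newcommand{\pro}[2]{\langle #1,#2\rangle}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Nesterov's acceleration at every order]{Nesterov's acceleration at every order\\ via variable step-size linear multistep methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nesterov's method for convex functions is an explicit two-step variable step-size linear multistep method (VLM) of order one for the gradient flow, with linearly growing step sizes. We determine how accurate methods with such step sizes can be. For every $p$, we construct an explicit $(p+1)$-step VLM of order $p$ that attains the rate $O(1/n^2)$ on every $L$-smooth convex function with a minimizer. If the trajectory has $p+1$ bounded derivatives and the curvature grows at a bounded relative rate along it, the scheme integrates the nonlinear flow over unit time to accuracy $\varepsilon$ with $O(\varepsilon^{-1/p}+\sqrt L\,\varepsilon^{-1/(2p)})$ gradients. Conversely, consider a stable explicit $k$-step VLM that preserves constants, has coefficients analytic in the step-size ratios, and uses step sizes growing with slope $a$. We prove that its order is at most $k-1$, that its asymptotic error on linear problems is at least $c_k\min\{1,aL\}^{k-1}$, and that order $k-1\ge1$ forces $aL\le 4/(k(k-1))$. Our methods attain the first bound, the second up to a factor depending on $k$ for small $aL$, and the third up to an absolute factor.
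\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\R^d\to\R$ be convex and $L$-smooth, with a minimizer $x^*$. This paper concerns explicit discretizations of the gradient flow
\begin{equation}\label{eq:gf}
\dot x(t)=-\nabla f(x(t)),
\end{equation}
whose solutions satisfy $f(x(t))-f(x^*)=O(1/t)$. Gradient descent with a fixed step covers a time proportional to $n$ in $n$ steps and has the rate $O(1/n)$. Nesterov's accelerated gradient method for convex functions (NAG-c)~\cite{N83},
\begin{equation}\label{eq:nag}
y_{n+1}=x_n-s\nabla f(x_n),\qquad x_{n+1}=y_{n+1}+\frac{n-1}{n+2}(y_{n+1}-y_n),
\end{equation}
has the rate $O(1/n^2)$. Su et al.~\cite{SBC} explained this through a second-order differential equation, and Attouch et al.~\cite{ABN} derived related equations from \eqref{eq:gf} by time scaling and averaging.

Scieur et al.~\cite{SRBd} proposed that acceleration is simply integration of \eqref{eq:gf} with long steps. Nozawa, Sato and Matsuo~\cite{NSM} developed this view for \eqref{eq:nag}. They showed that it is a two-step variable step-size linear multistep method (VLM) of order $1$ whose step sizes grow linearly, so that $n$ steps cover a time of order $n^2$. They proved its optimality in a class of two-step methods and left methods with more steps for future work.

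This view raises a basic question. How accurate can an explicit multistep method be if its step sizes grow linearly? Dahlquist's barriers~\cite{D56,D63} answer the corresponding question for zero-stable and for A-stable methods. We answer it for VLMs that are regular, meaning that their coefficients are analytic in the step-size ratios.

Our construction starts from the fact that the momentum in \eqref{eq:nag} is a multiple of a weighted mean of the past gradients. A weighted mean is a least-squares fit by a constant. We replace it by a running fit $\pi_n(t)$ of degree less than $p$, and set
\[
x_{n+1}=x_n-\int_{t_n}^{t_{n+1}}\pi_n(t)\rd t-s\bigl(\nabla f(x_n)-\pi_n(t_n)\bigr).
\]
This costs one gradient per step and $O(p)$ stored vectors.

We prove the following, with the parameters chosen as in \eqref{eq:A} below.
(i) For every $p$, the scheme is, from some index on, a stable regular $(p+1)$-step VLM of order $p$ with linearly growing step sizes. It attains the rate $O(1/n^2)$ for every $f$ as above (Section~\ref{sec:method}).
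(ii) It approximates the trajectory itself to order $p$, with constants independent of $L$ and $d$. For nonlinear problems this holds on a bounded interval, if the trajectory is smooth and satisfies the curvature condition \eqref{eq:H}. For quadratic $f$ it holds for all large times and all initial points (Section~\ref{sec:flow}).
(iii) Among stable regular VLMs with linearly growing step sizes, order $p$ cannot be reached with fewer than $p+1$ steps. With $p+1$ steps, neither the relation between speed and accuracy nor the largest slope of the step sizes can be improved beyond constant factors (Section~\ref{sec:opt}).

The closest classical work is that of Jeltsch and Nevanlinna~\cite{JN81,JN82} on constant step sizes. The idea that explicit multistep methods of high order can have long real stability intervals, at the price of large error constants, goes back to them. Here a single formula has unbounded step sizes, and its analysis is nonlinear. Stabilized Runge--Kutta methods~\cite{HS,Ab,EVVZ,AVZ} also have a cost proportional to $\sqrt L$. They obtain it from many internal stages, designed on the linear test equation. Storing a multistep method as a polynomial is due to Nordsieck~\cite{No}, and recursive polynomial fitting is known in filtering~\cite{Mo} and sequence modelling~\cite{Gu}. Our Lyapunov function is patterned on those of \cite{SBC,NSM}.

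\section{VLMs}\label{sec:vlm}

We use the setting of \cite{HNW,NSM}. A grid $t_n$ has step sizes $h_n=t_{n+1}-t_n$ and ratios $w_n=h_n/h_{n-1}$. The step sizes \emph{grow linearly with slope} $a>0$ if $h_n=an+\mathrm{const}$. We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the forward difference in $n$.

\begin{definition}
An explicit $k$-step VLM for \eqref{eq:gf} is a recurrence
\begin{equation}\label{eq:vlm}
x_{n+k}+\sum_{j=0}^{k-1}\alpha_{j,n}x_{n+j}=-h_{n+k-1}\sum_{j=0}^{k-1}\beta_{j,n}\nabla f(x_{n+j}),
\end{equation}
where $\alpha_{j,n},\beta_{j,n}$ are real functions of $w_{n+1},\dots,w_{n+k-1}$. It is \emph{regular} if these functions are analytic near $(1,\dots,1)$.
\end{definition}

The explicit Adams methods, NAG-c and the new method proposed in \cite{NSM} are all regular.

\subsection{Stability}

The test equation is $\dot x=-\lambda x$ with $\lambda\in[0,L]$.

\begin{definition}\label{def:stable}
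A VLM is \emph{stable} on a given grid if there are $C,r,n_1$ with the following property. For every $\lambda\in[0,L]$ and $n\ge n_1$, every numerical solution of the test equation started at index $n$ satisfies
\[
\sup_{l\ge0}|x_{n+l}|\le Cn^r\max_{0\le j<k}|x_{n+j}|.
\]
\end{definition}

\begin{remark}
The factor $n^r$ is already needed for NAG-c. At $\lambda=0$ that method reads $\Delta x_{n+1}=\frac{n}{n+3}\Delta x_n$, and the solution with $x_n=0$, $x_{n+1}=1$ tends to $(n+2)/2$. Thus the zero-stability stated in \cite[Theorem~3.2]{NSM} holds for NAG-c only in this weaker sense. We do not use the classical convergence theorem for zero-stable methods.
\end{remark}

\subsection{Consistency and accuracy}

\begin{definition}
A VLM is \emph{consistent of order} $p\ge0$ if
\begin{equation}\label{eq:order}
q(t_{n+k})+\sum_{j=0}^{k-1}\alpha_{j,n}q(t_{n+j})=h_{n+k-1}\sum_{j=0}^{k-1}\beta_{j,n}q'(t_{n+j})
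\end{equation}
for all polynomials $q$ of degree at most $p$, on all grids where the coefficients are defined.
\end{definition}

Since our step sizes do not tend to zero, we also measure the actual error.

\begin{definition}\label{def:err}
Apply a VLM to the test equation, with starting values that are real polynomials in $\lambda$ equal to $1$ at $\lambda=0$. If $X_n(\lambda)$ denotes the numerical solution, the \emph{asymptotic error} is
\[
\err=\limsup_{n\to\infty}\ \max_{0\le\lambda\le L}\bigl|X_n(\lambda)-e^{-\lambda t_n}\bigr|.
\]
\end{definition}

When $t_n\to\infty$, this number does not depend on the origin of time.

\section{Accelerated VLMs of arbitrary order}\label{sec:method}

Fix an integer $p\ge1$, a damping parameter $\rho>0$ and $s>0$. Put
\begin{equation}\label{eq:grid}
P=p(p+\rho-1),\qquad a=\frac{s}{2P},\qquad t_n=\frac{an(n+1)}2,\qquad h_n=a(n+1).
\end{equation}
With $(b)_i=b(b+1)\cdots(b+i-1)$, define
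\[
J_j(u)=\sum_{i=0}^j\frac{(-j)_i(j+\rho)_i}{(i!)^2}(1-u)^i,\qquad
\kappa(u)=\sum_{j=0}^{p-1}(2j+\rho)J_j(u).
\]
The polynomial $\kappa$ represents evaluation at $1$ for the weight $u^{\rho-1}$ on $[0,1]$; see Lemma~\ref{lem:kernel}. For example, $\kappa=\rho$ if $p=1$, and $\kappa(u)=(\rho+1)((\rho+2)u-\rho)$ if $p=2$.

Let $\Pi$ be the space of $\R^d$-valued polynomials of degree less than $p$. The method starts at an index $m$ from $x_m\in\R^d$ and $\pi_m\in\Pi$. For $n\ge m$ it computes
\begin{equation}\label{eq:method}
\begin{aligned}
y_{n+1}&=x_n-s\nabla f(x_n),\\
x_{n+1}&=y_{n+1}+s\pi_n(t_n)-\int_{t_n}^{t_{n+1}}\pi_n(t)\rd t,\\
\pi_{n+1}(t)&=\pi_n(t)+\frac{2}{n+1}\,\kappa\Bigl(\frac{t}{t_{n+1}}\Bigr)\bigl(\nabla f(x_{n+1})-\pi_n(t_{n+1})\bigr).
\end{aligned}
\end{equation}
For $p=1$ and $n>m$, these equations give $y_{n+1}-y_n=-h_{n-1}\pi_n$, and hence
\[
x_{n+1}=y_{n+1}+\frac{n+1-2\rho}{n}(y_{n+1}-y_n).
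\]
For $\rho=2$ this is \eqref{eq:nag} after a shift of the index.

\subsection{Consistency}

\begin{theorem}\label{thm:vlm}
For every $p$ and $\rho$, there is a regular explicit $(p+1)$-step VLM, consistent of order $p$, that is satisfied by the iterates of \eqref{eq:method} for all $n\ge\max\{m,n_1\}$. Here $n_1$ depends only on $p$ and $\rho$.
\end{theorem}

\begin{proof}
We work componentwise and treat $g_n=\nabla f(x_n)$ as arbitrary inputs. Put $\xi_n(u)=\pi_n(t_nu)$ and $v_n=(x_n-x_{n+1}-sg_n)/h_n$. Let $\mathsf e$ denote evaluation at $u=1$. Since $t_{n+1}/t_n=1+2/n$ and $s/h_n=2P/(n+1)$, we have
\[
\xi_{n+1}=(I+R(n))\xi_n+\tfrac{2}{n+1}\kappa g_{n+1},\qquad v_n=c_0(n)\xi_n .
\]
The operator $R(n)$ and the functional $c_0(n)$ are rational in $n$ and depend only on $p,\rho$. Moreover,
\[
nR(n)\to B:=2\Bigl(u\frac{\mathrm d}{\mathrm du}-\kappa\mathsf e\Bigr),\qquad c_0(n)\to\mathsf e .
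\]
Define $c_{j+1}(n)=c_j(n+1)(I+R(n))-c_j(n)$. By induction,
\begin{equation}\label{eq:obs}
\Delta^jv_n=c_j(n)\xi_n+\sum_{i=1}^jO(n^{-1})g_{n+i},\qquad
n^jc_j(n)\to\mathsf eB(B-I)\cdots(B-(j-1)I),
\end{equation}
with all coefficients rational in $n$.

For $0\le j<p$, these limits span the same space as the functionals $\mathsf eB^j$, and hence as $\mathsf e(u\,\mathrm d/\mathrm du)^j$. The latter are independent, because their values on $1,u,\dots,u^{p-1}$ form a Vandermonde matrix. Thus, for large $n$, the functionals $c_0(n),\dots,c_{p-1}(n)$ are a basis and $c_p(n)=\sum_{j<p}O(n^{j-p})c_j(n)$. Eliminating $\xi_n$ gives
\[
\Delta^pv_n=\sum_{j<p}O(n^{-1})\Delta^jv_n+\sum_{i=1}^pO(n^{-1})g_{n+i}.
\]
After multiplication by $-h_{n+p}$, this is \eqref{eq:vlm} with $k=p+1$. Its coefficients are rational in $n$ and bounded as $n\to\infty$. Since $n+1=1/(w_{n+1}-1)$, they are rational functions of $w_{n+1}$ without a pole at $1$.

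If $\deg q\le p$, then $x_n=q(t_n)$, $g_n=-q'(t_n)$ and $\pi_n=-q'$ solve \eqref{eq:method}. So \eqref{eq:order} holds on the grid \eqref{eq:grid}, and for $q=1$ it holds identically in $w_{n+1}$. On other grids, keep the $\alpha_{j,n}$ and $\beta_{0,n}$, and determine $\beta_{1,n},\dots,\beta_{p,n}$ from \eqref{eq:order} in degrees $1,\dots,p$. This is a Vandermonde system, whose solution is analytic in the ratios near $1$. On the grid \eqref{eq:grid} it returns the original coefficients.
\end{proof}

\subsection{Convergence rate by a Lyapunov function}

Until the end of Section~\ref{sec:flow}, we assume that
\begin{equation}\label{eq:A}
\rho\ge6,\qquad 0<s\le\frac1{2L},\qquad m\ge\frac{KP^2}{\rho},
\end{equation}
where $K$ is a sufficiently large absolute constant. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on $p$ or $\rho$.

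To obtain the convergence rate and the integration error together, we allow perturbations and a varying objective. For $n\ge m$, let $F_n$ be convex and $L$-smooth with $F_n\ge F_n(0)=0$, and let
\[
g_n=\nabla F_n(x_n),\qquad y_{n+1}=x_n-sg_n .
\]
For $n>m$, with perturbations $d_n\in\R^d$ and $\delta_n\in\Pi$, let
\begin{equation}\label{eq:pert}
\begin{aligned}
x_n&=y_n+s\pi_{n-1}(t_{n-1})-\int_{t_{n-1}}^{t_n}\pi_{n-1}(t)\rd t+d_n,\\
\pi_n&=\pi_{n-1}+\tfrac2n\,\kappa(\cdot/t_n)\bigl(g_n-\pi_{n-1}(t_n)\bigr)+\delta_n .
\end{aligned}
\end{equation}
Since $sL\le1/2$, we have
\begin{equation}\label{eq:xy}
|y_{n+1}|\le|x_n|\le2|y_{n+1}|,\qquad
F_n(y_{n+1})+\tfrac34s|g_n|^2\le F_n(x_n)\le5F_n(y_{n+1}).
\end{equation}
The first three inequalities are standard~\cite{N04}. The last follows from $F_n(x_n)\le F_n(y_{n+1})+s|g_n|^2$ and $|g_n|^2\le4|\nabla F_n(y_{n+1})|^2\le8LF_n(y_{n+1})$.

Let $\omega$ be the constant in Lemma~\ref{lem:kernel}(iii), and put
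\[
\tau_n=\frac{an^2}2,\qquad
\|\pi\|_n^2=\int_0^1|\pi(t_nu)|^2u^{\rho-1}\rd u,\qquad
\mu_n=\omega\int_0^{t_n}\pi_n(t)\rd t .
\]
The Lyapunov function and the size of the perturbations are
\begin{align*}
\lyp(n)&=\tau_{n+1}F_n(y_{n+1})+\frac{\tau_n^2}{2}\|\pi_n\|_n^2+\bigl(|y_{n+1}|^2-2\pro{y_{n+1}}{\mu_n}\bigr),\\
\zeta_n&=\sqrt{n/P}\,|d_n|+t_n\|\delta_n\|_n/\sqrt\rho .
\end{align*}
Lemma~\ref{lem:kernel}(iii) gives $|\mu_n|\le t_n\|\pi_n\|_n/2$. Hence $2|\pro{y_{n+1}}{\mu_n}|\le\frac34|y_{n+1}|^2+\frac13t_n^2\|\pi_n\|_n^2$. As $t_n=(1+1/n)\tau_n$, it follows that
\begin{equation}\label{eq:coercive}
\tau_{n+1}F_n(y_{n+1})+\tfrac14|y_{n+1}|^2\le\lyp(n)\le C\bigl(t_nF_n(x_n)+|x_n|^2+t_n^2\|\pi_n\|_n^2\bigr).
\end{equation}

\begin{lemma}\label{lem:lyap}
Assume \eqref{eq:A}. Suppose that, for $m<n\le N$, equations \eqref{eq:pert} hold and
\[
\tau_n\bigl(F_n(y_n)-F_{n-1}(y_n)\bigr)\le(e^{\nu_n}-1)\lyp(n-1)
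\]
with $\nu_n\ge0$. Then, with all sums over $m<n\le N$,
\[
\lyp(N)\le Ce^{\sum\nu_n}\Bigl(\lyp(m)+\Bigl(\sum\zeta_n\Bigr)^2+\sum n\zeta_n^2\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $n$. Write $g=g_n$, $d=d_n$, $\tau=\tau_n$, and
\begin{gather*}
h=h_{n-1}=\frac{2\tau}{n},\qquad \ell=\frac sh=\frac{2P}n,\qquad \eta=\eta_n=\frac{P^2}{\rho n}\le\frac1K,\\
q=\pi_{n-1}(t_n),\qquad S=\|\pi_{n-1}\|_n^2,\qquad S^-=\|\pi_{n-1}\|_{n-1}^2,\qquad W=|q|^2+\rho S+\ell|g|^2 .
\end{gather*}
Note that $\rho/n\le\ell/2\le\eta$ and $\ell P=2\rho\eta$. By Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:osc}
\max_{[t_{n-1},t_n]}|\pi_{n-1}-q|\le2\ell\sqrt{PS}=O\bigl(\sqrt{\ell\eta W}\bigr)=O\bigl(\eta\sqrt W\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:step}
x_n-y_n=-h(1-\ell)q+d+O\bigl(h\sqrt{\ell\eta W}\bigr).
\end{equation}
We first take $\delta_n=0$ and estimate the three terms of $\lyp$ in turn.

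\emph{First term.} By \eqref{eq:xy} and convexity,
\[
F_n(y_{n+1})-F_n(y_n)\le\pro g{x_n-y_n}-\tfrac34s|g|^2,\qquad 0\le F_n(y_{n+1})\le\pro g{x_n}.
\]
Since $\tau_{n+1}-\tau\le\frac32h$, equation \eqref{eq:step} gives
\begin{multline}\label{eq:T1}
\tau_{n+1}F_n(y_{n+1})-\tau F_n(y_n)\\
\le\tau h\Bigl[-(1-\ell)\pro qg-\tfrac34\ell|g|^2+O(\sqrt\eta\,W)\Bigr]+\tfrac32h\pro g{x_n}+\tau\pro gd .
\end{multline}

\emph{Second term.} Lemma~\ref{lem:kernel}(i) gives the identity
\[
\|\pi_n\|_n^2-S=\frac4n\pro q{g-q}+\frac{4P}{n^2}|g-q|^2
=\frac4n\Bigl[(1-\ell)\pro qg-\Bigl(1-\frac\ell2\Bigr)|q|^2+\frac\ell2|g|^2\Bigr].
\]
With $u_0=t_{n-1}/t_n=(n-1)/(n+1)$, a change of variables gives
\[
S^-=u_0^{-\rho}\Bigl(S-\int_{u_0}^1|\pi_{n-1}(t_nu)|^2u^{\rho-1}\rd u\Bigr).
\]
Here $1+2\rho/n\le u_0^{-\rho}\le1+O(\eta)$. Using \eqref{eq:osc}, we obtain
\[
S-S^-\le\tfrac2n\bigl(|q|^2-\rho S+O(\eta W)\bigr),\qquad S^-\le(1+O(\eta))S .
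\]
Together with $\tau^2-\tau_{n-1}^2\le2\tau h$, these relations yield
\begin{multline}\label{eq:T2}
\frac{\tau^2}2\|\pi_n\|_n^2-\frac{\tau_{n-1}^2}2S^-\\
\le\tau h\Bigl[(1-\ell)\pro qg-\tfrac12|q|^2+\tfrac12\ell|g|^2-\Bigl(\frac\rho2-1\Bigr)S+O(\eta W)\Bigr].
\end{multline}

\emph{Third term.} Put $Y=y_{n+1}-y_n$ and $Z=\mu_n-\mu_{n-1}$. The increment of the third term is
\[
2\pro{y_{n+1}}{Y-Z}-2\pro Y{\mu_{n-1}}-|Y|^2 .
\]
From \eqref{eq:osc}, \eqref{eq:step} and $\omega\int_0^1\kappa=1+\omega$, we get
\begin{align*}
Y&=-hq+s(q-g)+d+O(h\eta\sqrt W),\\
Z&=\omega hq+(1+\omega)(h+a)(g-q)+O(h\eta\sqrt W).
\end{align*}
The leading multiples of $q$ cancel in the difference. Thus
\[
Y-Z=-cg+d+O(h\eta\sqrt W),\qquad c=(1+\omega)(h+a)+s\in[\tfrac45h,2h].
\]
Next,
\[
-2c\pro{y_{n+1}}g=-2c\pro g{x_n}+2cs|g|^2\le-\tfrac85h\pro g{x_n}+O(\tau h\eta W).
\]
We also have $|Y|\le h|q|+|d|+O(h\sqrt{\eta W})$ and $2|\mu_{n-1}|\le(1+O(\eta))\tau\sqrt S$. So the increment is at most
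\begin{multline}\label{eq:T3}
-\tfrac85h\pro g{x_n}+\tau h\bigl[|q|\sqrt S+O(\sqrt\eta\,W)\bigr]\\
+O\bigl((h\eta\sqrt W+|d|)|y_{n+1}|+\tau|d|\sqrt W\bigr).
\end{multline}

\emph{Summation.} Add \eqref{eq:T1}--\eqref{eq:T3}. The terms in $\pro qg$ cancel, and the terms in $\pro g{x_n}$ have a nonpositive sum. Since $|q|\sqrt S\le\frac14|q|^2+S$ and $\rho/2-2\ge\rho/6$, the square brackets add up to at most $-W/6+O(\sqrt\eta\,W)$. This is at most $-W/7$ when $K$ is large. Also $|d|\le\zeta_n$ and $|\pro gd|\le\zeta_n\sqrt W$.

Now restore $\delta_n$. Before it is added, the updated polynomial has norm at most $\sqrt S+\frac2n\sqrt P\,|g-q|=O(\sqrt{W/\rho})$. Adding $\delta_n$ therefore increases the second term by $O(\tau\zeta_n\sqrt W+\rho\zeta_n^2)$. It increases the third by $O(\zeta_n|y_{n+1}|)$, by Lemma~\ref{lem:kernel}(iii). Altogether,
\[
\lyp(n)-e^{\nu_n}\lyp(n-1)\le-\tfrac17\tau hW+C\bigl(h\eta|y_{n+1}|+\tau\zeta_n\bigr)\sqrt W+C\zeta_n|y_{n+1}|+C\rho\zeta_n^2 .
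\]
Young's inequality, $\tau/h=n/2$, $\rho\le n$ and \eqref{eq:coercive} give
\[
\lyp(n)\le e^{\nu_n}\lyp(n-1)+C\Bigl(\frac{\eta_n^2}{n}\lyp(n)+\zeta_n\sqrt{\lyp(n)}+n\zeta_n^2\Bigr).
\]
Let $E$ be the maximum of $\exp(-\sum_{m<i\le n}\nu_i)\lyp(n)$ over $m\le n\le N$. Since $\sum_{n>m}\eta_n^2/n\le K^{-2}$, summing gives
\[
E\le\lyp(m)+CK^{-2}E+C\sqrt E\sum\zeta_n+C\sum n\zeta_n^2 .
\]
For large $K$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:A} and let $\pi_m=0$. For every convex $L$-smooth $f$ with a minimizer $x^*$, the method \eqref{eq:method} satisfies
\[
f(x_n)-f(x^*)\le\frac{C}{t_n}\Bigl(t_m\bigl(f(x_m)-f(x^*)\bigr)+|x_m-x^*|^2\Bigr),\qquad t_n\ge\frac{sn^2}{4P}.
\]
In particular, let $\rho=6$ and $s=1/(2L)$, and obtain $x_m$ from $x_0$ by $\lceil m(m+1)/(4P)\rceil$ gradient steps of size $s$. Then
\[
f(x_n)-f(x^*)\le\frac{Cp^2L|x_0-x^*|^2}{n^2}\qquad(n\ge m).
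\]
\end{theorem}

\begin{proof}
Translate $x^*$ to $0$. Apply Lemma~\ref{lem:lyap} with $F_n=f-f(x^*)$ and $\zeta_n=\nu_n=0$, and use \eqref{eq:xy} and \eqref{eq:coercive}. In the special case $P\le6p^2$, and there are at least $t_m/s$ preliminary steps. The standard bounds for gradient descent give $|x_m-x^*|\le|x_0-x^*|$ and $t_m(f(x_m)-f(x^*))\le\frac12|x_0-x^*|^2$.
\end{proof}

\subsection{Stability}

\begin{theorem}\label{thm:stable}
If $\rho\ge6$ and $s\le1/(2L)$, the VLM of Theorem~\ref{thm:vlm} is stable on the grid \eqref{eq:grid}.
\end{theorem}

\begin{proof}
Let $g_n=\lambda x_n$ and let $n$ be large. Equations \eqref{eq:obs} for $j<p$ recover $\xi_n$ from $x_n,\dots,x_{n+p}$. Their coefficients are bounded by a power of $n$, uniformly in $\lambda\in[0,L]$. So the linear map $(x_n,\xi_n)\mapsto(x_n,\dots,x_{n+p})$ is a bijection of $\R^{p+1}$ with a polynomially bounded inverse. Every solution of the VLM started at $n$ therefore comes from \eqref{eq:method}. It remains to apply Lemma~\ref{lem:lyap} from the index $n$, with $\lambda x^2/2$ as the objective, together with \eqref{eq:xy} and \eqref{eq:coercive}.
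\end{proof}

\section{Convergence to the gradient flow}\label{sec:flow}

Let $x(t)$ solve \eqref{eq:gf} with $x(t_m)=x_m$. Since \eqref{eq:gf} is autonomous, the choice of initial time is immaterial. We show that $1/\rho$ plays the role of a mesh width, although the step sizes are unbounded. Put $G(t)=\nabla f(x(t))=-\dot x(t)$ and
\[
F(t,e)=f(x(t)+e)-f(x(t))-\pro{G(t)}e .
\]
Let $\pi_n^*$ be the Taylor polynomial of $G$ of degree $p-1$ at $t_{n+1}$.

\begin{lemma}\label{lem:defect}
Assume \eqref{eq:A} and $x\in C^{p+1}[t_m,t_{N+1}]$. The errors
\[
x_n-x(t_n),\qquad y_{n+1}-x(t_n)+sG(t_n),\qquad \pi_n-\pi_n^*
\]
satisfy \eqref{eq:pert} for $m<n\le N$, with $F_n=F(t_n,\cdot)$. Moreover,
\[
\lyp(m)\le t_m^2\|\pi_m-\pi_m^*\|_m^2,\qquad
\zeta_n\le Ch_n\Bigl(\frac{4t_n}\rho\Bigr)^p\Gamma_n,\qquad
\Gamma_n:=\max_{[t_{n-1},t_{n+1}]}|x^{(p+1)}| .
\]
\end{lemma}

\begin{proof}
We have $\nabla F_n(x_n-x(t_n))=\nabla f(x_n)-G(t_n)$ and $\pi_{n-1}^*(t_n)=G(t_n)$. Subtraction gives \eqref{eq:pert} with
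\[
d_n=s(\pi_{n-1}^*-G)(t_{n-1})-\int_{t_{n-1}}^{t_n}(\pi_{n-1}^*-G)\rd t,\qquad
\delta_n=\pi_{n-1}^*-\pi_n^* .
\]
The bound on $\lyp(m)$ holds because the error in $y_{m+1}$ is zero.

By Taylor's theorem and $s\le h_{n-1}$, we have $|d_n|\le2h_n^{p+1}\Gamma_n$. Since $n\ge P\ge\rho$ and $nh_n=2t_n$, this gives $\sqrt{n/P}\,|d_n|\le2h_n(2t_n/\rho)^p\Gamma_n$.

Differentiating a Taylor polynomial with respect to its centre gives
\[
\delta_n(t)=-\int_{t_n}^{t_{n+1}}G^{(p)}(\sigma)\frac{(t-\sigma)^{p-1}}{(p-1)!}\rd\sigma .
\]
For $t=t_nu$ with $u\in[0,1]$, we have $|t-\sigma|\le t_nv$, where $v=1-u+2/n$. Now use
\[
\frac{v^{p-1}}{(p-1)!}\le\Bigl(\frac4\rho\Bigr)^{p-1}e^{\rho v/4},\qquad
\int_0^1e^{\rho(1-u)/2}u^{\rho-1}\rd u\le\frac1{\rho/2-1}\le\frac3\rho .
\]
They give $\|\delta_n\|_n\le Ch_n\Gamma_n(4t_n/\rho)^{p-1}\rho^{-1/2}$, as required.
\end{proof}

\subsection{Nonlinear problems}

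We work on $I=[t_m,t_m+1]$. An interval of length $T$ is reduced to this one by replacing $f$ with $Tf$. We assume that there is $M\ge0$ such that
\begin{equation}\label{eq:H}
t\mapsto e^{-Mt}\bigl(F(t,e)+\tfrac12|e|^2\bigr)\ \text{ is nonincreasing on $I$ for every $e\in\R^d$}.
\end{equation}
For $f\in C^3$, we have $F(t,e)=\int_0^1(1-u)D^2f(x(t)+ue)[e,e]\rd u$. Hence \eqref{eq:H} holds if
\[
D^3f(y)[\dot x(t),e,e]\le M\bigl(D^2f(y)[e,e]+|e|^2\bigr)\qquad(y,e\in\R^d,\ t\in I).
\]
This condition does not involve $L$. Quadratics satisfy it with $M=0$. If $\|D^3f\|\le H$, it holds with $M=H|\nabla f(x_m)|$.

It also covers discretized energies $\sum_i(\phi(\delta^+U_i)+\psi(U_i))\Delta x$ in the discrete $L^2$ inner product, where $\delta^+$ is the difference quotient. Suppose that $\phi,\psi$ are convex with bounded second derivatives, $|\phi'''|\le c\phi''$ and $|\psi'''|\le c(1+\psi'')$. Then one can take $M=c\max_{i,t}\max\{|\dot U_i|,|\delta^+\dot U_i|\}$, whereas $L$ grows like $\Delta x^{-2}$.

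\begin{theorem}\label{thm:nonlinear}
Let $f$ be convex and $L$-smooth. Assume \eqref{eq:A}, \eqref{eq:H}, $t_m\le1$, and $x\in C^{p+1}(I)$ with $|x^{(p+1)}|\le\Gamma$. Then, for all $n\ge m$ with $t_{n+1}\in I$,
\[
|x_n-x(t_n)|\le Ce^{2M}\Bigl(\|\pi_m-\pi_m^*\|_m+\Bigl(\frac8\rho\Bigr)^p\Gamma\Bigr).
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:lyap} to the errors. Let $e$ be the error in $y_n$. By \eqref{eq:H}, $\tau_n\le2$ and \eqref{eq:coercive},
\[
\tau_n\bigl(F_n(e)-F_{n-1}(e)\bigr)\le4\bigl(e^{Mh_{n-1}}-1\bigr)\lyp(n-1)\le\bigl(e^{4Mh_{n-1}}-1\bigr)\lyp(n-1).
\]
So $\sum\nu_n\le4M$. Also $\sum h_n\le1$ and $\sum nh_n^2=2\sum t_nh_n\le4$. Lemma~\ref{lem:defect}, \eqref{eq:coercive} and \eqref{eq:xy} finish the proof.
\end{proof}

\begin{corollary}\label{cor:cost}
Fix $p$, and let $f$ and the trajectory be as in Theorem~\ref{thm:nonlinear}. For $0<\varepsilon\le1$, the parameters and $\pi_m$ can be chosen so that the error in that theorem is at most $\varepsilon$, using
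\[
O\bigl(\varepsilon^{-1/p}+\sqrt L\,\varepsilon^{-1/(2p)}\bigr)
\]
gradient evaluations in total. The constant depends only on $p$, $M$, $\Gamma$ and $|\nabla f(x_m)|$.
\end{corollary}

\begin{proof}
Below, $C_p$ and $c_p$ depend only on $p$. Take $m=\lceil KP^2/\rho\rceil$. Since $\rho\le P\le p^2\rho$, we have $s\le h_m\le C_ps$ and $t_m\le C_p\rho s$. Choose $s=\min\{1/(2L),c_p/\rho\}$, with $c_p$ so small that $t_m\le1$. The number of steps is at most $\sqrt{8P/s}\le C_p(\rho+\sqrt{\rho L})$.

To compute $\pi_m$, let $\Lambda_p\ge1$ be the Lebesgue constant of $p$ equidistant nodes, and put $I_0=[t_m,t_m+s/\Lambda_p]$. Starting from $\pi=0$, repeatedly replace $\pi$ by the interpolant $\tilde\pi$ of $t\mapsto\nabla f(x_m-\int_{t_m}^t\pi)$ at these nodes in $I_0$. In the supremum norm on $I_0$,
\[
\|\tilde\pi-G\|_\infty\le\tfrac12\|\pi-G\|_\infty+s^p\Gamma .
\]
Also $|G(t)|\le|\nabla f(x_m)|$ by convexity, and $\|\pi_m^*-G\|_\infty\le C_ps^p\Gamma$. After $\lceil p\log_2\rho\rceil$ sweeps we therefore obtain $\pi_m$ with
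\[
\|\pi_m-\pi_m^*\|_\infty\le C_p\rho^{-p}\bigl(\Gamma+|\nabla f(x_m)|\bigr).
\]
Every $\pi\in\Pi$ satisfies $|\pi(t_mu)|\le C_p(1+\rho(1-u))^{p-1}\|\pi\|_\infty$ for $u\in[0,1]$, because $t_m\le C_p\rho s$. Hence $\|\pi\|_m\le C_p\|\pi\|_\infty$. Theorem~\ref{thm:nonlinear} now bounds the error by a constant times $\rho^{-p}$. Take $\rho$ to be a suitable multiple of $\varepsilon^{-1/p}$.
\end{proof}

\subsection{Quadratic problems on an infinite interval}

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:A} and let $\pi_m=0$. If $f$ is a convex $L$-smooth quadratic with a minimizer $x^*$, then for all $n\ge m$,
\[
|x_n-x(t_n)|\le C\Bigl(\Bigl(\frac{6p}\rho\Bigr)^p+\Bigl(\frac mn\Bigr)^{2/3}\Bigr)|x_m-x^*| .
\]
In particular, if $s=1/(2L)$ and $\rho\ge\max\{6,p\}$, then $\err\le C(48p^2aL)^p$.
\end{theorem}

\begin{proof}
By diagonalization, assume that $f(x)=\lambda x^2/2$ and $x_m=1$. Fix $N\ge m$ and put $\chi=(t_m/t_N)^{1/3}\le1$. Note that $\chi\le C(m/N)^{2/3}$.

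Suppose that $\lambda t_m\ge\chi$. Theorem~\ref{thm:rate} gives $x_N^2\le C(\lambda t_m+1)/(\lambda t_N)\le C\chi^2$. Also $x(t_N)\le\exp(\chi-\chi^{-2})\le C\chi$. This settles the first case.

Suppose that $\lambda t_m<\chi$. On $[0,t_m]$ we have $|\pi_m^*|\le\lambda e^{\lambda t_{m+1}}\le C\lambda$, so $\lyp(m)\le C\chi^2$ in Lemma~\ref{lem:defect}. Moreover, $\Gamma_n\le C\lambda^{p+1}e^{-\lambda t_n/2}$. The inequality $z^pe^{-z/4}\le(4p/e)^p$ gives
\[
\zeta_n\le C(6p/\rho)^p\,\lambda h_{n-1}e^{-\lambda t_n/4}.
\]
Now $\sum\lambda h_{n-1}e^{-\lambda t_n/4}\le4$, and $n\lambda h_{n-1}e^{-\lambda t_n/4}\le2\lambda t_ne^{-\lambda t_n/4}\le C$. Lemma~\ref{lem:lyap} with $\nu_n=0$ proves the estimate.

For the last claim, $aL=1/(4P)\ge1/(8p\rho)$.
\end{proof}

\section{Optimality within the class of regular VLMs}\label{sec:opt}

We now consider an arbitrary explicit $k$-step VLM. Constants in this section need not be absolute.

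\subsection{The order barrier}

\begin{theorem}\label{thm:barrier}
Suppose that a regular explicit $k$-step VLM is consistent of order $p$ and stable on a grid with $h_n\to\infty$ and $w_n\to1$. Then $p\le k-1$. Consequently, for $p\ge1$, a regular explicit $k$-step VLM of order $p$ that is stable with linearly growing step sizes exists if and only if $k\ge p+1$.
\end{theorem}

\begin{proof}
Let $\alpha_j,\beta_j$ be the limits of the coefficients. Suppose that some $\beta_i\ne0$, and take the largest such $i$. For $\lambda=L$ and large $n$, solve the test recurrence for $x_{n+i}$:
\[
x_{n+i}=\sum_{j\ne i}b_{j,n}x_{n+j}.
\]
The $b_{j,n}$ are bounded for $j<i$ and tend to $0$ for $i<j\le k$. Choose $R>1$, and then $n_2\ge n_1$, so that $\sum_{j\ne i}|b_{j,n}|R^{j-i}\le\frac12$ for $n\ge n_2$.

Start a solution at $n_2$, with $x_{n_2+i}=1$ and the other starting values zero. By stability, $X=\sup_{n\ge n_2}R^{-n}|x_n|$ is finite and positive. The displayed equation gives $X\le X/2$, a contradiction.

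So all $\beta_j$ vanish. Rescaling \eqref{eq:order} and passing to the limit gives $q(k)+\sum_{j<k}\alpha_jq(j)=0$ whenever $\deg q\le p$. This fails for $q(t)=t(t-1)\cdots(t-k+1)$, so $p\le k-1$. Existence follows from Theorems~\ref{thm:vlm} and~\ref{thm:stable}.
\end{proof}

\begin{remark}
The absolute stability criterion of \cite{NSM} asks that all roots of the limiting characteristic polynomial lie in the open unit disk. It cannot detect our methods when $p\ge2$. By the proof above, $1$ is then a root of multiplicity at least three at $\lambda=0$. For small $\lambda>0$, it either remains a root or splits along at least three equally spaced directions, one of which leaves the disk.
\end{remark}

\subsection{A scaling limit}

Theorem~\ref{thm:barrier} concerns only the formal order. To bound the actual error, we show that the numerical solution has a hypergeometric scaling limit. This is analogous to the Mehler--Heine formula for Jacobi polynomials~\cite{Sz}.

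\begin{lemma}\label{lem:limit}
Let a regular explicit $k$-step VLM be consistent of order $0$ and stable with step sizes growing linearly with slope $a$. Let $X_n$ be as in Definition~\ref{def:err}. Put $C_0=\limsup_n\max_{[0,L]}|X_n|<\infty$ and $B=8/(aL)$. There are an entire function $\varphi(z)=\sum c_jz^j$ with $c_0=1$, and real polynomials $D\ne0$ and $Q$ of degree at most $k-1$, such that:
\begin{itemize}
\item[(i)] $|c_j|\le C_0B^j/(2j)!$, and for $z\ge0$ we have $|\varphi(z)|\le C_0$ and $|\varphi(z)-e^{-z}|\le\err$;
\item[(ii)] $(j+1)D(j)c_{j+1}+Q(j)c_j=0$ for $j\ge0$, and all zeros of $D$ have real part at most $-1$;
\item[(iii)] if the coefficient of $\lambda^j$ in $X_n$ is $(-t_n)^j/j!$ for all large $n$, then $c_j=(-1)^j/j!$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Compactness.} Write $X_n(\lambda)=\sum_iu_i(n)\lambda^i$. Then $u_0=1$ and $\deg X_n\le n+n_0$ for some $n_0$. V.~Markov's inequality~\cite{Ri} states that a polynomial of degree at most $N$, bounded by $1$ on $[-1,1]$, has $i$th derivative bounded there by $T_N^{(i)}(1)\le N^{2i}/(2i-1)!!$. Here $T_N$ is the Chebyshev polynomial. Therefore
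\[
|u_i(n)|\le\frac{(4(n+n_0)^2/L)^i}{(2i)!}\max_{[0,L]}|X_n| .
\]
Along a subsequence $N\to\infty$, each function $N^{-2i}u_i(\lfloor Ny\rfloor)$ converges weak-$*$ on compact subsets of $(0,\infty)$. Its limit $U_i$ satisfies
\begin{equation}\label{eq:Ubound}
|U_i(y)|\le C_0(4y^2/L)^i/(2i)! .
\end{equation}
For each $z\ge0$, the sum $\Phi(y,z)=\sum_iU_i(y)z^i$ is the weak-$*$ limit of $X_{\lfloor Ny\rfloor}(z/N^2)$. Taking rational $z$ first and using continuity in $z$, we find that for almost every $y$ and all $z\ge0$,
\begin{equation}\label{eq:Phi}
|\Phi(y,z)|\le C_0,\qquad|\Phi(y,z)-e^{-azy^2/2}|\le\err .
\end{equation}

\emph{The limiting equation.} Write the test recurrence as $\mathcal AX+\lambda\mathcal BX=0$, where
\[
\mathcal A=\sum_{j=1}^ka_j(n)\Delta^j,\qquad a_k=1,\qquad \mathcal B=\sum_{j=0}^{k-1}b_j(n)\Delta^j .
\]
By regularity, $a_j$ and $b_j$ are meromorphic at $n=\infty$. Let $v$ be the largest integer such that all $n^{v-j}a_j(n)$ and $n^{v-2-j}b_j(n)$ remain bounded. Their limits $\bar a_j,\bar b_j$ are not all zero. Put
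\[
I_0(\theta)=\sum_j\bar a_j\,\theta(\theta-1)\cdots(\theta-j+1),\qquad
I_1(\theta)=\sum_j\bar b_j\,\theta(\theta-1)\cdots(\theta-j+1).
\]
Then $I_0(0)=0$, $\deg I_0\le k$ and $\deg I_1\le k-1$.

Let $\chi\in C_c^\infty(0,\infty)$. Multiply $\mathcal Au_i+\mathcal Bu_{i-1}=0$ by $n^vN^{-2i-1}\chi(n/N)$, sum over $n$, and sum by parts. The functions $N^{-j}(Ny)^va_j(Ny)$ and $N^{-j-2}(Ny)^vb_j(Ny)$ converge locally, with all derivatives, to $\bar a_jy^j$ and $\bar b_jy^{j+2}$. Thus, in the sense of distributions,
\begin{equation}\label{eq:euler}
I_0(y\partial_y)U_i+y^2I_1(y\partial_y)U_{i-1}=0\qquad(i\ge1).
\end{equation}
For a polynomial $I\ne0$, the solutions of $I(y\partial_y)U=0$ are combinations of $y^\theta(\log y)^l$ with $I(\theta)=0$. Such a solution vanishes if it is $O(y^{2i})$ as $y\to0$ and $2i$ exceeds the real parts of all zeros of $I$.

If $I_0=0$, then $I_1\ne0$, so $U_i=0$ for all large $i$. By \eqref{eq:Phi}, the polynomial $\Phi(y,\cdot)$ is bounded on $[0,\infty)$ and hence equals $1$. The lemma then holds with $\varphi=D=1$ and $Q=0$. From now on assume $I_0\ne0$.

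\emph{The zeros of $I_0$.} Suppose that $I_0(\theta_0)=0$ and $\operatorname{Re}\theta_0>0$. For a polynomial $R$, the sequence $\mathcal A(n^\theta R(\log n))$ has an asymptotic expansion $\sum_{l\ge0}n^{\theta-v-l}R_l(\log n)$. Here the $R_l$ are polynomials and $R_0=I_0(\theta+\partial)R$, where $\partial$ is differentiation. The operator $I_0(\theta+\partial)$ maps the polynomials onto themselves.

We can therefore add to $n^{\theta_0}$ finitely many terms $n^{\theta_0-l}R(\log n)$ with $l\ge1$, and obtain an unbounded sequence $u$ with $\mathcal Au=O(n^{-r-2})$. Here $r$ is the exponent in Definition~\ref{def:stable}. Variation of constants and stability at $\lambda=0$ show that $u$ is bounded. This contradiction proves that all zeros of $I_0$ have real part at most $0$.

By induction from $U_0=1$, equations \eqref{eq:euler} and \eqref{eq:Ubound} now give $U_i(y)=c_i(ay^2/2)^i$, where
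\[
I_0(2j+2)c_{j+1}+(2/a)I_1(2j)c_j=0 .
\]
Take $D(j)=I_0(2j+2)/(j+1)$ and $Q(j)=(2/a)I_1(2j)$. This proves (ii). Statements (i) and (iii) follow from \eqref{eq:Ubound}, \eqref{eq:Phi} and $t_n\sim an^2/2$.
\end{proof}

\subsection{Optimality of the accuracy and the slope}

\begin{theorem}\label{thm:accuracy}
Let a regular explicit $k$-step VLM be consistent of order $0$ and stable with step sizes growing linearly with slope $a$.
\begin{itemize}
\item[(i)] For all starting values as in Definition~\ref{def:err},
\[
\err\ge c_k\min\{1,aL\}^{k-1},
\]
where the constant $c_k>0$ depends only on $k$.
\item[(ii)] If the method is consistent of order $p=k-1\ge1$, then $aL\le\dfrac{4}{p(p+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the notation of Lemma~\ref{lem:limit}. We may assume that $\err$ is smaller than a constant depending on $k$, and in particular that $C_0\le2$. Put $\vartheta=z\,\mathrm d/\mathrm dz$, $H=D-Q$ and $\psi=\varphi-e^{-z}$. The recurrence for the coefficients says that $D(\vartheta)\varphi'+Q(\vartheta)\varphi=0$. Hence
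\[
H(\vartheta)e^{-z}=D(\vartheta)\psi'+Q(\vartheta)\psi .
\]
The functions $\vartheta^je^{-z}$, $0\le j<k$, are linearly independent on $(1,2)$. So the coefficients of $H$ are obtained by integrating the left side against $k$ fixed functions in $C_c^\infty(1,2)$. On the right side we integrate by parts and use $|\psi|\le\err$. Writing $|\cdot|_1$ for the sum of the absolute values of the coefficients, we get
\[
|H|_1\le C_k\,\err\,(2|D|_1+|H|_1).
\]
For small $\err$, this gives $|H|_1\le4C_k\,\err\,|D|_1$.

Write $D(j)=D(0)\prod_i(1+j/r_i)$, where $\operatorname{Re}r_i\ge1$. Then $|D(j)|\ge|D(0)|\ge2^{1-k}|D|_1$ for $j\ge0$. With $J=\lfloor4B\rfloor+1$, it follows that
\[
\Bigl|1-\frac{Q(j)}{D(j)}\Bigr|\le C_k'\,\err\,J^{k-1}\qquad(0\le j<J).
\]
If the right side were at most $1/2$, the recurrence would give $|c_J|\ge2^{-J}/J!$. By Lemma~\ref{lem:limit}(i), we would have $J^J\le(2J)!/J!\le2(2B)^J$, and so $J\le4B$. This is false. Hence $\err>J^{1-k}/(2C_k')$, and $J\le33/\min\{1,aL\}$.

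(ii) Take as starting values the Taylor polynomials of $e^{-\lambda t_n}$ of degree $p$ in $\lambda$. By \eqref{eq:order}, $X_n$ agrees with $e^{-\lambda t_n}$ up to degree $p$ for all later $n$. So $c_j=(-1)^j/j!$ for $j\le p$, and $H$ vanishes at $0,\dots,p-1$.

The function $\varphi$ is nonconstant and bounded on $[0,\infty)$, so it is not a polynomial. Thus no $c_j$ vanishes. We have $|c_{j+1}/c_j|=|Q(j)|/((j+1)|D(j)|)$, and the sequence $|c_j|(2j)!/B^j$ is bounded. The ratio test gives
\[
\lim_{j\to\infty}j\,|Q(j)/D(j)|\le B/4 .
\]
In particular, $\deg Q<\deg D$, so $H$ and $D$ have the same leading term. Since $H$ has $p$ zeros, both have degree $p$. After normalization, $D(j)=\prod_{i=1}^p(j+r_i)$ and $H(j)=\prod_{i=0}^{p-1}(j-i)$. Therefore
\[
\frac2{aL}=\frac B4\ge\lim_{j\to\infty}\frac{jQ(j)}{D(j)}=\sum_{i=1}^pr_i+\frac{p(p-1)}2\ge\frac{p(p+1)}2 .\qedhere
\]
\end{proof}

The method \eqref{eq:method} with $p=k-1$ and $s=1/(2L)$ matches both bounds. By varying $\rho$, it realizes every sufficiently small value of $aL$, with $\err\le C(48p^2aL)^{k-1}$ by Theorem~\ref{thm:linear}. With $\rho=6$, it has $aL=1/(4p(p+5))$, which is within a factor $48$ of the bound in (ii).

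\section{Conclusions and future work}

Nesterov's method is the first member of a family of explicit multistep methods of every order. With sufficient damping, each member has linearly growing step sizes and the rate $O(1/n^2)$ on smooth convex functions. Among stable regular VLMs with such step sizes, order $p$ requires $p+1$ steps, and this number suffices. For fixed $k\ge2$, the least asymptotic error of these $k$-step methods is $\Theta((aL)^{k-1})$ as $aL\to0$.

The extra steps improve the approximation of the trajectory. They do not improve the worst-case optimization rate, and the constant in Theorem~\ref{thm:rate} grows like $p^2$. We have not computed $K$ or optimized the threshold $\rho\ge6$, which excludes the value $\rho=2$ of NAG-c. Numerical comparisons with stabilized Runge--Kutta methods remain to be made. It is also open whether the bounds in Section~\ref{sec:opt} persist for coefficients that are not regular, for example cyclic ones.

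\appendix

\section{A technical lemma}

\begin{lemma}\label{lem:kernel}
Let $\rho\ge6$ and $\xi\in\Pi$, and put $\|\xi\|^2=\int_0^1|\xi(u)|^2u^{\rho-1}\rd u$.
\begin{itemize}
\item[(i)] $\int_0^1\kappa(u)\xi(u)u^{\rho-1}\rd u=\xi(1)$ and $\|\kappa\|^2=\kappa(1)=P$.
\item[(ii)] If $P|1-u|\le1$, then $|\xi(u)-\xi(1)|\le2P^{3/2}|1-u|\,\|\xi\|$.
\item[(iii)] The number $\omega=(-1)^{p-1}p!/(\rho-1)_p$ satisfies
\[
|\omega|\le\frac15,\qquad
\omega\int_0^1\kappa(u)\rd u=1+\omega,\qquad
\Bigl|\omega\int_0^1\xi(u)\rd u\Bigr|\le\frac{\|\xi\|}{\sqrt{\rho-2}} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The polynomial $J_j(u)$ is the Jacobi polynomial $P_j^{(0,\rho-1)}(2u-1)$. These polynomials are orthogonal for the weight $u^{\rho-1}$, with $J_j(1)=1$ and $\|J_j\|^2=1/(2j+\rho)$; see \cite[Chapter~IV]{Sz}. Since $\sum_{j<p}(2j+\rho)=P$, this proves (i). It also shows that a linear functional $T$, applied componentwise, satisfies
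\begin{equation}\label{eq:dual}
|T\xi|^2\le\|\xi\|^2\sum_{j<p}(2j+\rho)(TJ_j)^2 .
\end{equation}

For $0\le i<j<p$, we have $(j-i)(j+\rho+i)\le j(j+\rho)\le P$. Hence $|J_j(u)-1|\le e^{P|1-u|}-1\le2P|1-u|$ when $P|1-u|\le1$. Now (ii) follows from \eqref{eq:dual}.

For (iii), put $A_j=(\rho-1)_j/j!$, so that $\omega=(-1)^{p-1}/A_p$. The Chu--Vandermonde identity gives
\[
\int_0^1J_j\rd u=\sum_{i=0}^j\frac{(-j)_i(j+\rho)_i}{i!\,(2)_i}=\frac{(2-j-\rho)_j}{(2)_j}=\frac{(-1)^jA_j}{j+1}.
\]
Moreover,
\[
A_{j+1}+A_j=\frac{(2j+\rho)A_j}{j+1},\qquad A_{j+1}-A_j=\frac{(\rho-2)A_j}{j+1}.
\]
Thus $A_p\ge A_1=\rho-1\ge5$. The following two sums telescope:
\begin{gather*}
\int_0^1\kappa\rd u=\sum_{j<p}(-1)^j(A_{j+1}+A_j)=1-(-1)^pA_p,\\
\sum_{j<p}(2j+\rho)\Bigl(\int_0^1J_j\rd u\Bigr)^2=\sum_{j<p}\frac{A_{j+1}^2-A_j^2}{\rho-2}=\frac{A_p^2-1}{\rho-2}.
\end{gather*}
Together with \eqref{eq:dual}, they prove (iii).
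\end{proof}

\end{document}
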